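\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\def\bT{\mathbf\Theta}\def\bPi{\mathbf\Pi}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bG{\mathbf G}\def\bH{\mathbf H}
\def\bM{\mathbf M}\def\bQ{\mathbf Q}\def\bR{\mathbf R}\def\bV{\mathbf V}
\def\bW{\mathbf W}\def\bX{\mathbf X}\def\bZ{\mathbf Z}\def\bS{\mathbf\Sigma}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\II{\mathbb I}
\def\one{\mathbf 1}\def\cD{\mathcal D}\def\cG{\mathcal G}\def\cJ{\mathcal J}
\def\hat{\widehat}

\title{Degree-heterogeneous Latent Class Analysis\\ without Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

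\begin{abstract}
The degree-heterogeneous latent class model explains binary responses by $K$ classes and one multiplicative degree per subject. Existing guarantees for its item parameters first recover every subject's class and degree, which requires a diverging separation between classes. We show that neither has to be recovered. The item parameters are identifiable, up to the scale of each class, whenever every two classes differ on at least $2K-1$ items however they are rescaled. The degrees are arbitrary, no rank condition is imposed, and the number $2K-1$ is sharp. The same sharp condition identifies the mixed Rasch model. With $N$ subjects, $J$ items, and differences of size $\zeta$ at unknown locations, the minimax entrywise error is $\zeta^{-(2K-2)}N^{-1/2}$ up to a logarithmic factor, once $N/\log(N+J)$ exceeds a power of $1/\zeta$. This allows exponentially many items and a separation that tends to zero. Given a small set of items that separates the classes, we also construct confidence regions that are valid for deterministic, unknown degrees, and we attain the semiparametric efficiency bound on that set. The proofs rest on a new way of eliminating classes by determinants.
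\end{abstract}

\section{Introduction}

Latent class analysis summarizes discrete data by a few types of subjects \citep{goodman}. Subjects of one type often differ in intensity: cells are sequenced to different depths, and respondents differ in their readiness to endorse anything. To describe both kinds of variation, \citet{lcg} introduced the Degree-heterogeneous Latent Class Model (DhLCM). Subject $i\in[N]$ has a class $s_i\in[K]$ and a degree $\omega_i$, and responds to the items $j\in[J]$ independently with
\begin{equation}\label{eq:model}
\PP(R_{i,j}=1\mid s_i=k,\omega_i)=\omega_i\theta_{j,k}.
\end{equation}
The scientific conclusions are drawn from $\bT=(\theta_{j,k})$, which says what each class means.

The available theory reaches $\bT$ through the subjects. \citet{lcg} cluster them exactly, estimate their degrees, and then average within clusters. Let $\Delta$ be the least distance between two columns of $\bT$, and $\theta_{\max}$ its largest entry. For $J\gtrsim N$, their results require at least
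\begin{equation}\label{eq:old}
\frac{\Delta^2}{\theta_{\max}}\gtrsim\sqrt{\frac JN}\log J\quad\text{for estimation},\qquad
\frac{\Delta^2}{\theta_{\max}}\gtrsim\frac JN\log^3J\quad\text{for inference}.
\end{equation}
Later work refines the clustering step or extends it to other models \citep{lg,qing}. Exact clustering is a strong demand, however. In the genetic and single-cell examples of \citet{lcg}, the best reported clustering errors are $25.7\%$ and $11.0\%$.

When labels and degrees cannot be recovered, they are incidental parameters in the sense of \citet{ns}, and two questions arise. First, when do the data determine the classes at all, given that variation in degree can imitate variation in type? Second, how accurately can $\bT$ then be estimated, and is valid inference possible?

We answer the first question with a sharp counting condition. Rescale two columns of $\bT$ so that they agree on as many items as possible, and call the other items their \emph{markers}. If every pair of classes has $2K-1$ markers, then $K$ and the directions of the columns are identifiable, whatever the degrees are (Theorem~\ref{thm:id}). With $2K-2$ markers this can fail (Theorem~\ref{thm:sharp}). The result carries over to the mixed Rasch model of \citet{rost}, the standard psychometric model with continuous variation inside classes.

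For the second question, we show that a moment estimator has entrywise error of order $\zeta^{-(2K-2)}\sqrt{\log(N+J)/N}$, where $\zeta$ is the strength of the markers (Theorem~\ref{thm:est}). Apart from the logarithm, no estimator does better even when the degrees are known and equal (Theorem~\ref{thm:lb}). Unknown degrees therefore do not change the rate. Finally, we obtain asymptotic normality and efficiency from estimating functions that have mean zero for each individual subject (Theorem~\ref{thm:clt}).

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:model} derives the moments of the model and discusses earlier work. Section~\ref{sec:id} treats identifiability, and Section~\ref{sec:est} treats estimation and inference. Section~\ref{sec:disc} states the limitations. The proofs are in the Supplementary Material.

\section{Degree-heterogeneous Latent Class Model}\label{sec:model}

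We begin with notation. Write $[n]=\{1,\dots,n\}$. The rows and columns of a matrix $\bA$ are $\bA_{j,:}$ and $\bA_{:,k}$, its largest absolute entry is $\|\bA\|_{\max}$, and its pseudoinverse is $\bA^+$. Entrywise products and quotients of vectors are $x\circ y$ and $y/x$. Put $x^S=\prod_{j\in S}x_j$ and $v_d(x)=(x^S)_{|S|=d}$. A \emph{form} of degree $d\ge1$ is a homogeneous multilinear polynomial $f(y)=\sum_{|S|=d}f_Sy^S$, and $\|f\|_1=\sum_S|f_S|$. The letter $\bPi$ denotes a permutation matrix. Throughout, $K\ge2$.

In \eqref{eq:model}, all $\omega_i$ and $\theta_{j,k}$ are nonnegative, and the entries of $\bR=(R_{i,j})$ are independent given the labels and degrees. In the \emph{fixed-effects} version, the pairs $(s_i,\omega_i)$ are deterministic. In the \emph{random-effects} version, they are i.i.d.\ from an unknown law. In both, define
\[
m_{k,d}=\frac1N\sum_{i=1}^N\EE\big[\II(s_i=k)\,\omega_i^d\big],\qquad
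\mu_S=\frac1N\sum_{i=1}^N\EE\prod_{j\in S}R_{i,j}.
\]
Every true class is assumed to be present, in the sense that $m_{k,1}>0$. Jensen's inequality gives $m_{k,d}\ge m_{k,1}^d$. By conditional independence,
\begin{equation}\label{eq:mom}
\mu_S=\mu_S(\bT,m):=\sum_{k=1}^Km_{k,|S|}\prod_{j\in S}\theta_{j,k}.
\end{equation}
Consequently, for every form $f$ of degree $d$,
\begin{equation}\label{eq:form}
\sum_{|S|=d}f_S\,\mu_S=\sum_{k=1}^Km_{k,d}\,f(\bT_{:,k}).
\end{equation}
A column of $\bT$ can be multiplied by a constant if the degrees in its class are divided by that constant. Only the directions of the columns can therefore be identified.

Without degrees, identifiability is well understood. A mixture of $K$ binomials needs $2K-1$ trials \citep{teicher}. \citet{amr} derived generic identifiability of latent class models from the theorem of \citet{kruskal}, which \citet{lp} later generalized. The closest result to ours is that of \citet{tmm}: $2K-1$ items, each with distinct probabilities in all classes, suffice, and $2K-2$ do not. \citet{gordon} give quantitative versions.

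Those results concern a mixture of $K$ product distributions, in which $m_{k,d}$ does not depend on $d$. In a DhLCM each class is itself a possibly continuous mixture, and its weight changes with the order of the moment. Kruskal's theorem can still be applied to one order. For instance, third moments suffice if $\bT$ has two disjoint nonsingular $K\times K$ blocks and two further items that separate all columns. That argument needs $\bT$ to have rank $K$, whereas our condition allows rank two. Leaving a latent distribution unrestricted is also not harmless in general: \citet{cuixu} show that it can absorb changes of the item parameters in latent trait models with free loadings.

\section{Identifiability of $\bT$}\label{sec:id}

\subsection{Key Quantities}

Let $x,y$ be positive vectors indexed by a set $\cG$ of items. Their \emph{number of markers} is
\[
\delta(x,y):=\min_{\lambda>0}\big|\{j\in\cG:y_j\ne\lambda x_j\}\big|.
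\]
To measure the strength of the markers, define
\[
\gamma_r(x,y):=\min_{T\subseteq\cG,\ |\cG\setminus T|<r}\ \max_{a,b\in T}|x_ay_b-x_by_a|,
\]
where an empty maximum is zero. Thus $\gamma_r(x,y)\ge\zeta$ says that a $2\times2$ minor of size at least $\zeta$ survives the deletion of any $r-1$ items. In particular, $\gamma_r(x,y)>0$ if and only if $\delta(x,y)\ge r$. For a positive matrix $\bX$ with columns $x_1,\dots,x_K$, put
\[
\delta(\bX):=\min_{k\ne l}\delta(x_k,x_l),\qquad \gamma(\bX):=\min_{k\ne l}\gamma_{2K-1}(x_k,x_l).
\]
Different pairs of classes may have different markers.

\subsection{A Sharp Condition}

Let $\cJ_+$ be the set of items $j$ with $\theta_{j,k}>0$ for all $k$.

\begin{theorem}\label{thm:id}
Suppose $\delta(\bT_{\cJ_+,:})\ge2K-1$. Let another DhLCM, with at most $K$ classes and item parameters $\bT'$, have the same moments $\mu_S$ for $1\le|S|\le2K-1$. Then it has exactly $K$ classes, and the columns of $\bT'$ are positive multiples of those of $\bT$, in some order.
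\end{theorem}

The competing model need not satisfy any separation condition. The degree distributions in both models are arbitrary and may depend on the class. The next theorem shows that the number of markers cannot be lowered.

\begin{theorem}\label{thm:sharp}
Let $J\ge2K-1$, and let $F$ be any distribution on $(0,1]$. There are two $K$-class random-effects DhLCMs with the same response distribution and with degree law $F$ in every class, whose item parameters are positive, satisfy $\delta(\bT)=\delta(\bT')=2K-2$, and share no column direction.
\end{theorem}

If all $2\times2$ minors of a positive $\bT$ are nonzero, then $\delta(\bT)=J-1$. For such matrices $2K$ items always suffice and $2K-1$ do not. This is one item more than the classical threshold.

We briefly describe the proof of Theorem~\ref{thm:id}. By \eqref{eq:form}, two models have different moments if some form vanishes on all their columns except one true column. Without degrees, a column $z$ is removed by the factor $y_j-z_j$, which uses one item. This factor is not homogeneous, and its homogeneous substitute $z_by_a-z_ay_b$ uses two items. We instead use determinants
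\begin{equation}\label{eq:det}
\det\big[\,\bA\ \big|\ \mathrm{diag}(y)\bB\,\big],
\end{equation}
and remove columns of $\bT$ or $\bT'$ by appending one vector at a time to $\bA$ or $\bB$. After $t$ steps the determinant involves only $t+1$ items. When no further step is possible, a certain subspace is invariant under the ratios of the surviving columns. This invariance shows that at most $t$ markers have been spent, and a new determinant can be started. The column to be isolated is not fixed in advance: we keep the true columns in the majority until only one is left.

\paragraph{Comparison to the identifiability result in \citet{lcg}.}
Their Proposition~1 fixes the column scales when the labels and all the means $\EE R_{i,j}$ are given. It uses the convention that $\omega_i^2$ averages to one in each class. Theorem~\ref{thm:id} uses only moments averaged over subjects, and in this setting their convention no longer determines the scales.

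To see this, take random effects with at least $J+1$ support points for $\omega$ in each class. The Gram matrix of $1,\omega,\dots,\omega^J$ is then nonsingular in each class. Hence there are polynomials $h_k$ with $\EE[\II(s=k)h_k(\omega)\omega^d]=\II(d=0)$ for $0\le d\le J$. For small $t$, tilt the law of $(s,\omega)$ by $1+t\{\II(s=1)h_1(\omega)-\II(s=2)h_2(\omega)\}$. The response distribution is unchanged, but $\PP(s=1)$ and $\EE[\omega^2\mid s=1]$ both change. We therefore normalize the columns of $\bT$ directly.

\paragraph{Comparison to the mixed Rasch model.}
The model of \citet{rost} replaces the right side of \eqref{eq:model} by $\omega_i\theta_{j,k}/(1+\omega_i\theta_{j,k})$, with $\omega_i,\theta_{j,k}>0$. Here $\log\omega_i$ is an ability and $-\log\theta_{j,k}$ is a difficulty. The model is used to detect items that function differently across unobserved groups \citep{frick}, and $\delta$ counts these items under the choice of anchor that makes them fewest.

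\begin{corollary}\label{cor:rasch}
In the mixed Rasch model with unrestricted class-specific ability distributions, $\delta(\bT)\ge2K-1$ implies that the difficulties are identifiable among all models with at most $K$ classes, up to relabeling and one shift per class. For every $J\ge2K-1$, this fails for some model with $\delta(\bT)=2K-2$.
\end{corollary}

\section{Estimation and Statistical Inference of $\bT$}\label{sec:est}

This section uses fixed effects unless stated otherwise.

\subsection{Estimation of $\bT$}

Here we scale each column of $\bT$ to have largest entry one, so that $\omega_i\in[0,1]$. Fix a constant $c\in(0,1)$, and let $\zeta\in(0,1]$ depend on $N$ and $J$.

\begin{assumption}[Visible classes]\label{as:mass}
$m_{k,1}\ge c$ for every $k\in[K]$.
\end{assumption}

\begin{assumption}[Markers of strength $\zeta$]\label{as:mark}
$\gamma(\bT_{\cJ_c,:})\ge\zeta$, where $\cJ_c=\{j:\min_k\theta_{j,k}\ge c\}$.
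\end{assumption}

Individual degrees may vanish, and the rows outside $\cJ_c$ are unrestricted. With $\hat\mu_S=N^{-1}\sum_i\prod_{j\in S}R_{i,j}$, define
\begin{equation}\label{eq:est}
(\hat\bT,\hat m)\in\mathop{\rm arg\,min}_{\bT',\,m'}\ \max_{1\le|S|\le2K-1}\big|\hat\mu_S-\mu_S(\bT',m')\big|.
\end{equation}
The minimum is over $\bT'\in[0,1]^{J\times K}$ with column maxima one and over $m'\in[0,1]^{K\times(2K-1)}$. The estimator does not use $c$, $\zeta$, or the locations of the markers.

\begin{theorem}\label{thm:est}
There are constants $a,C>0$, depending only on $K$ and $c$, with the following property. If Assumptions \ref{as:mass} and \ref{as:mark} hold and $N\ge C\zeta^{-a}\log(N+J)$, then with probability at least $1-(N+J)^{-20}$,
\[
\min_{\bPi}\|\hat\bT-\bT\bPi\|_{\max}\le\frac{C}{\zeta^{2K-2}}\sqrt{\frac{\log(N+J)}N}.
\]
\end{theorem}

The powers of $\zeta$ and $N$ in this error bound are optimal.

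\begin{theorem}\label{thm:lb}
There is $c_0>0$, depending only on $K$, such that for $c\le1/(8K)$, $J\ge2K$, $\zeta\le c_0$ and $N\ge\zeta^{-(4K-2)}$,
\[
\inf_{\hat\bT}\ \sup\ \EE\min_{\bPi}\|\hat\bT-\bT\bPi\|_{\max}\ge\frac{c_0}{\zeta^{2K-2}\sqrt N}.
\]
The supremum is over parameters that satisfy Assumptions \ref{as:mass} and \ref{as:mark} and have $\omega_i=1/2$ for all $i$.
\end{theorem}

The lower bound uses moment matching, as is familiar from one-dimensional mixtures \citep{hk,wy}. The new point is that the same exponent is attained with $N$ unknown degrees and the least possible number of markers.

\paragraph{Comparison to estimation after exact clustering.}
For fixed $\zeta$, Theorem~\ref{thm:est} gives the rate of Theorem~3 in \citet{lcg}. It does so without \eqref{eq:old}, without a lower bound on individual degrees, and without a bound on the condition number of $\bT$. It also covers problems in which clustering is impossible. The matrices used for Theorem~\ref{thm:lb} have rank two and $\Delta\asymp\zeta$, and their classes have response distributions within $O(\zeta)$ in total variation. As $\zeta\to0$, a subject's responses carry vanishing information about its label. Nevertheless the estimation error is $o(\Delta)$ when $1/\zeta$ and $\log J$ are small powers of $N$. Neither result contains the other, since \citet{lcg} allow all response probabilities to vanish together and our assumptions do not.

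\begin{remark}\label{rem:comp}
For fixed $K$ and known $c$, a grid search attains the bound of Theorem~\ref{thm:est} in time polynomial in $N$ and $J$, with a large exponent. If only a constant upper bound on $K$ is known, the same moments select $K$ correctly with the same probability. Both claims are proved in Section~\ref{sec:pf-est}.
\end{remark}

\subsection{Distributional Results for $\bT$}

For inference we suppose that a small \emph{core} of items, such as a panel of known marker genes, separates the classes. Its parameters are unknown. We now scale the columns of $\bT$ to sum to one on the core.

\begin{assumption}[Core items]\label{as:core}
The number $K$, a known set $I$ of $q\ge3K-2$ items, and the matrix $\bX=\bT_{I,:}$ do not depend on $N$. The columns $x_1,\dots,x_K$ of $\bX$ are positive and each sums to one, and $\delta(\bX)\ge2K-1$. For a constant $c>0$, we have $m_{k,1}\ge c$ and $\omega_i\theta_{j,s_i}\le1-c$ for all $i,j,k$.
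\end{assumption}

The labels, the degrees, $J$, and all other rows of $\bT$ may vary with $N$. Let $\bV_d(\bX)=[v_d(x_1),\dots,v_d(x_K)]$. Call $\cD\subseteq[q]$ \emph{admissible} if it contains $\{K-1,\dots,2K-1\}$ and $\bV_d(\bX)$ has rank $K$ for every $d\in\cD$. The set $\{K-1,\dots,q-K+1\}$ is always admissible, by Lemma~\ref{lem:rank}. The set $[q-1]$ is admissible for almost every $\bX$, because distinct monomials are linearly independent.

Let $\eta=(\bX,(m_{k,d})_{k\in[K],d\in\cD})$. Its columns $x_k$ range over the probability simplex, and its weights range over $[0,2q^q]$. Derivatives in $\eta$ are taken in the affine hull of this set. Define
\[
\phi_i=(v_d(\bR_{i,I}))_{d\in\cD},\qquad
\mu(\eta)=(\bV_d(\bX)m_{:,d})_{d\in\cD},\qquad
\bQ(\eta)=\bV_{K-1}(\bX)\,\mathrm{diag}(m_{:,K}).
\]

\begin{algo}[Calibration from a core]\label{alg}\mbox{}
\begin{enumerate}
\item Set $\bar\phi=N^{-1}\sum_i\phi_i$ and $\hat\bW=(N^{-1}\sum_i\phi_i\phi_i^\top)^{+}$. Let $\hat\eta$ minimize $(\bar\phi-\mu(\eta))^\top\hat\bW(\bar\phi-\mu(\eta))$. Put $\hat\bG=\partial\mu(\hat\eta)$ and $\hat\bH=(\hat\bG^\top\hat\bW\hat\bG)^{+}\hat\bG^\top\hat\bW$.
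\item For $j\in I$, let $\hat\theta_j$ and $\hat\psi_{i,j}$ be row $j$ of the $\bX$-components of $\hat\eta$ and $\hat\bH\phi_i$, written as vectors in $\RR^K$.
\item For $j\notin I$, put $b_{i,j}=R_{i,j}\,v_{K-1}(\bR_{i,I})$ and
\[
\hat\theta_j=\bQ(\hat\eta)^+\frac1N\sum_ib_{i,j},\qquad
\hat\psi_{i,j}=\bQ(\hat\eta)^+\big\{b_{i,j}-\partial\bQ(\hat\eta)[\hat\bH\phi_i]\,\hat\theta_j\big\}.
\]
\item Return $\hat\theta_j$ and $\hat\bS_j=N^{-1}\sum_i\hat\psi_{i,j}\hat\psi_{i,j}^\top$ for each $j\in[J]$.
\end{enumerate}
\end{algo}

Here $\partial\bQ(\eta)[\xi]$ is the derivative in the direction $\xi$. Apart from one optimization of fixed dimension, the algorithm takes $O(NJ)$ operations. Write $\theta_j=\bT_{j,:}^\top$ and $\bar\theta_j=\max_k\theta_{j,k}$.

\begin{theorem}\label{thm:clt}
Suppose Assumption~\ref{as:core} holds and $\cD$ is admissible. Order the estimated classes so as to best match $\bX$.
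\begin{enumerate}
\item[(a)] For any sequence of items $j=j_N$ with $N\bar\theta_j\to\infty$,
\[
\sqrt N\,\hat\bS_j^{-1/2}(\hat\theta_j-\theta_j)\ \Rightarrow\ \mathcal N(0,\mathbf I_K).
\]
With probability tending to one, all eigenvalues of $\hat\bS_j$ are of order $\bar\theta_j$.
\item[(b)] Consider random effects with a fixed law, under which $\omega$ has at least $q+1$ support points in each class, and let $\cD=[q-1]$. Then the estimator of $\bX$ is regular and semiparametrically efficient among estimators based on the core items.
\end{enumerate}
\end{theorem}

The standard errors have order $\sqrt{\bar\theta_j/N}$, also for rare items. Under the core normalization, part (a) gives a Wald test of $\theta_{j,1}=\dots=\theta_{j,K}$ with a $\chi^2_{K-1}$ limit.

Step 1 is the generalized method of moments \citep{hansen}. With fixed effects, an uncentered sample variance would ordinarily include the variation of the subjects' means. Here the influence function has mean zero for every value of $(s_i,\omega_i)$, so this bias is absent. Moment conditions with this property underlie the functional differencing of \citet{bonhomme}. Our elimination argument shows that the DhLCM has enough of them to determine $\bT$.

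\section{Discussion}\label{sec:disc}

The classes of a DhLCM can be learned from a bounded number of markers, even when no subject can be classified. The identification argument uses only conditional independence and the multiplicative mean. It therefore also applies to Binomial and Poisson responses, provided the moments in \eqref{eq:mom} are finite.

Several questions remain. \emph{First}, the marker condition is sharp in the worst case, and we do not characterize the individual matrices that are identifiable with fewer markers. \emph{Second}, the exponent $a$ in the sample size requirement of Theorem~\ref{thm:est} comes from a \L ojasiewicz inequality. We have not proved that one can take $a=4K-2$. \emph{Third}, Theorem~\ref{thm:clt} needs a known core of at least $3K-2$ items, and its efficiency statement concerns the core only. \emph{Fourth}, our results are theoretical. The constants depend on $K$, and we have not studied finite-sample performance numerically.

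\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\section*{Supplementary Material}

Section~\ref{sec:lem} states four lemmas. Sections \ref{sec:pf-id} and \ref{sec:pf-est} deduce the main results from them, and Section~\ref{sec:pf-lem} proves the lemmas.

\section{Technical Lemmas}\label{sec:lem}

\begin{lemma}[Isolating one class]\label{lem:iso}
Let $\bX=[x_1,\dots,x_K]$ be a positive $q\times K$ matrix with $\delta(\bX)\ge2K-1$, and let $z_1,\dots,z_K\in\RR^q$. Suppose the $z_k$ cannot be ordered so that each $z_k$ is a nonzero multiple of $x_k$. Then there are an index $k$ and a form $f$ with
\[
f(x_k)\ne0,\qquad f(x_l)=0\ \ (l\ne k),\qquad f(z_l)=0\ \ (l\in[K]).
\]
Moreover, $\deg f\le2K-1$, and $f$ involves at most $\deg f+2K-1$ variables.
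\end{lemma}

\begin{lemma}[Quantitative isolation]\label{lem:quant}
For each $q$ and $c\in(0,1)$ there is $c_1>0$ such that the following holds for $1\le r\le q$, $\zeta\in(0,1]$ and $x,z,y_1,\dots,y_r\in[c,1/c]^q$.
\begin{enumerate}
\item[(a)] If $\gamma_r(x,y_t)\ge\zeta$ for all $t$, there is a form $f$ with $\deg f\le r$ and $\|f\|_1\le1$ that vanishes at every $y_t$ and has $|f(x)|\ge c_1\zeta^r$.
\item[(b)] If $\gamma_{r+1}(x,y_t)\ge\zeta$ for all $t$, there is a form $f$ with $\deg f\le r+1$ and $\|f\|_1\le1$ that vanishes at $z$ and every $y_t$ and has $|f(x)|\ge c_1\zeta^r\gamma_1(x,z)$. It involves at most $\deg f+r+1$ variables.
\end{enumerate}
\end{lemma}

\begin{lemma}[Rank]\label{lem:rank}
If $\bX$ is a positive $q\times K$ matrix with $\delta(\bX)\ge2K-1$, then $\bV_d(\bX)$ has rank $K$ for $K-1\le d\le q-K+1$. This range contains $K-1$ and $K$.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
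For each $K,q,c$ there are $b,C\ge1$, not depending on $J$, with the following property. Let $\bT,\bT'\in[0,1]^{J\times K}$, $m_{k,d}\in[c^d,1]$ and $m'_{k,d}\in[0,1]$. Let $I$ be a set of at most $q$ items such that $\bT_{I,:}$ has entries at least $c$ and $\gamma(\bT_{I,:})\ge\zeta>0$. Put
\[
\varepsilon=\max\big\{|\mu_S(\bT,m)-\mu_S(\bT',m')|:\ 1\le|S|\le2K-1,\ |S\setminus I|\le1\big\}.
\]
If $\varepsilon\le\zeta^b/C$, then $\bT'$ has no zero column. Moreover, after the columns of both matrices are scaled to have maximum one,
\[
\min_{\bPi}\|\bT'-\bT\bPi\|_{\max}\le C\zeta^{-(2K-2)}\varepsilon.
\]
\end{lemma}

\section{Proofs of Results in Section \ref{sec:id}}\label{sec:pf-id}

\subsection{Proof of Theorem \ref{thm:id}}

Pad $\bT'$ with zero columns so that it has $K$ columns, and let $m'$ be its weights. Let $x_k$ and $z_k$ be the restrictions of the columns of $\bT$ and $\bT'$ to $\cJ_+$. A form as in Lemma~\ref{lem:iso} would make \eqref{eq:form} nonzero for the first model and zero for the second. Hence, after reordering, $z_k=\lambda_kx_k$ with $\lambda_k>0$. In particular, no padding took place.

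Absorb $\lambda_k^d$ into $m'_{k,d}$, so that $z_k=x_k$. Lemma~\ref{lem:rank} with $d=K$ gives $m'_{k,K}=m_{k,K}$. For $j\notin\cJ_+$, compare the moments of $S\cup\{j\}$ with $S\subseteq\cJ_+$ and $|S|=K-1$. This gives
\[
\sum_km_{k,K}(\theta_{j,k}-\theta'_{j,k})\,v_{K-1}(x_k)=0.
\]
Lemma~\ref{lem:rank} with $d=K-1$ now gives $\theta'_{j,k}=\theta_{j,k}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}

We adapt the classical finite-difference example for binomial mixtures. For an integer $p\le2K-1$ with $p<J$, put $\alpha_j=j/(4K)$ for $j\le p$ and $\alpha_j=0$ otherwise. Define
\begin{equation}\label{eq:line}
x(t)=(1-t\alpha_j)_{j\in[J]},\qquad t\in[0,1].
\end{equation}
The entries lie in $[1/2,1]$, the largest is one, and
\begin{equation}\label{eq:minor}
x_a(t)x_b(t')-x_b(t)x_a(t')=(t-t')(\alpha_b-\alpha_a).
\end{equation}
Thus $\delta(x(t),x(t'))=p$ for $t\ne t'$.

Take $p=2K-2$ and $t_l=l/(2K)$ for $0\le l\le2K-1$. The first model has the columns $x(t_l)$ with $l$ even, and the second has those with $l$ odd. Column $x(t_l)$ has class probability $2^{-(2K-2)}\binom{2K-1}l$ and degree law $F$. In a class with column $x(t)$, the probability of any response pattern is a polynomial in $t$ of degree at most $2K-2$. Its finite difference of order $2K-1$ vanishes, so the two response distributions agree. \hfill$\square$

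\subsection{Proof of Corollary \ref{cor:rasch}}

The probability that exactly the items in $S$ are answered positively equals $\mu_S(\bT,\tilde m)$, where
\[
\tilde m_{k,d}=\EE\Big[\II(s=k)\,\omega^d\prod_{j\in[J]}(1+\omega\theta_{j,k})^{-1}\Big]\in(0,\infty),\qquad 0\le d\le J.
\]
So \eqref{eq:form} holds for these probabilities, and Lemma~\ref{lem:iso} gives identifiability.

For sharpness, use the columns from the preceding proof, $\omega\equiv1$, and class probabilities proportional to $\binom{2K-1}l\prod_j(1+x_j(t_l))$. The pattern probabilities are then proportional to $\sum_l\binom{2K-1}lx(t_l)^S$. For every $S$, this sum is the same over even $l$ as over odd $l$. \hfill$\square$

\section{Proofs of Results in Section \ref{sec:est}}\label{sec:pf-est}

\subsection{Proof of Theorem \ref{thm:est} and Remark \ref{rem:comp}}

\paragraph{A core of bounded size.}
The quantity $\gamma_r$ cannot decrease when items are added. We claim that if $\gamma_r(x,y)\ge\zeta$, then this already holds on some set of at most $2^{r+1}-2$ items. Pick items $j,j'$ whose minor has size at least $\zeta$. This settles $r=1$. For $r>1$, add the two sets given by induction for $\gamma_{r-1}$, one after deleting $j$ and one after deleting $j'$. A deletion of fewer than $r$ items either spares both $j$ and $j'$, or removes one of them and fewer than $r-1$ others. In each case a minor of size at least $\zeta$ survives, which proves the claim. Taking the union over pairs of classes gives $I\subseteq\cJ_c$ with $|I|\le q:=K^24^K$ and $\gamma(\bT_{I,:})\ge\zeta$.

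\paragraph{The error bound.}
Put $\tau=\sqrt{(K+10)\log(N+J)/N}$. There are at most $(N+J)^{2K-1}$ sets $S$ in \eqref{eq:est}. By Hoeffding's inequality, with probability at least $1-(N+J)^{-20}$ all of them satisfy $|\hat\mu_S-\mu_S|\le\tau$. The true parameter is feasible in \eqref{eq:est}, so on this event $|\mu_S(\hat\bT,\hat m)-\mu_S|\le2\tau$. Lemma~\ref{lem:stab} proves the theorem with $a=2b$.

\paragraph{Computation.}
Enumerate the sets $I$ of at most $q$ items. For each, enumerate the entries of $\bT'_{I,:}$ in $[c,1]$ and the weights $m'_{k,d}\in[c^d,1]$ on a grid of mesh $1/N$. Keep a candidate if it matches the empirical moments on $I$ within $2\tau$ and if, separately for each $j\notin I$, some grid value of $\bT'_{j,:}\in[0,1]^K$ matches those on $I\cup\{j\}$ within $2\tau$. Only moments of order at most $2K-1$ are used. Return a kept candidate that maximizes $\gamma(\bT'_{I,:})$, with its columns scaled to have maximum one.

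This takes polynomial time. On the event above, and for $C$ large, the rounded true parameter is kept and has $\gamma\ge\zeta/2$. Lemma~\ref{lem:stab} then applies with $\varepsilon\le3\tau$, with the selected candidate in the role of $\bT$ and the truth in the role of $\bT'$.

\paragraph{Unknown $K$.}
Given a bound $\bar K\ge K$, use moments of order at most $2\bar K-1$, define $\tau$ with $\bar K$, and let $C$ depend on $\bar K$. Select the least number of classes for which the minimum in \eqref{eq:est} is at most $\tau$. On the corresponding event, $K$ qualifies. A qualifying fit with fewer classes, padded with zero columns, would contradict Lemma~\ref{lem:stab}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lb}}

All constants here depend only on $K$. Consider the map $(u,w)\mapsto(\sum_kw_ku_k^d)_{0\le d\le2K-1}$ on $\RR^{2K}$. At $u_k=k$ and $w_k=1/K$, its Jacobian is a column-scaled confluent Vandermonde matrix, hence nonsingular. So there is a smooth curve $(u(h),w(h))$ through this point along which the moments of order at most $2K-2$ are constant and the moment of order $2K-1$ increases by $h$.

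We have $u'(0)\ne0$. Otherwise the first $K$ moment equations would force $w'(0)=0$, and the last moment would have derivative zero. For small $h\ge0$, therefore, $\|u(h)-u(0)\|_\infty\asymp h$, the $u_k(h)$ are at least $1/2$ apart, and $w_k(h)\ge1/(2K)$.

Use \eqref{eq:line} with $p=2K-1$, and let $\bT_h$ have the columns $x(8K\zeta u_k(h))$. The arguments lie in $[0,1]$ if $c_0$ is small. The first $2K$ values $\alpha_j$ are at least $1/(4K)$ apart, so \eqref{eq:minor} gives $\gamma(\bT_h)\ge\zeta$. For small $h$ we also have
\[
L:=\min_{\bPi}\|\bT_h-\bT_0\bPi\|_{\max}\asymp\zeta h.
\]

Set $\omega_i=1/2$, draw the labels independently from $w(h)$, and let $P_h$ be the law of one subject's responses. The items after the first $2K-1$ are independent of the others, and their law does not depend on $h$. On the first $2K-1$ items, a pattern probability in a class with column $x(t)$ is at least $4^{-(2K-1)}$. It is a polynomial in $t$ of degree at most $2K-1$ with bounded coefficients. By the choice of the curve, the mixture probabilities under $P_h$ and $P_0$ differ by $O(h\zeta^{2K-1})$. Hence $\chi^2(P_h,P_0)\le Ch^2\zeta^{4K-2}$.

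Take $h=c'\zeta^{-(2K-1)}N^{-1/2}\le c'$. For small $c'$, the total variation distance between $P_h^{\otimes N}$ and $P_0^{\otimes N}$ is at most $1/2$. Any estimator then has loss at least $L/2$ with probability at least $1/4$ under one of these two laws. If $c_0$ is small, then $N$ is large, so with probability at least $7/8$ every class has at least $N/(4K)$ members. On that event Assumption~\ref{as:mass} holds. Thus some admissible label vector has risk at least $L/16$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:clt}}

The normalization gives $\omega_i\le q$, so $m_{k,d}\in[c^d,q^q]$. Each class contains a degree of at least $c$, so $\bar\theta_j\le1/c$. Averaged over subjects, the core pattern with support $S$ has probability at least $c^q\sum_km_{k,|S|}x_k^S$, which is bounded below. Monomials are linearly independent on $\{0,1\}^q$. Hence $\bW^{-1}:=N^{-1}\sum_i\EE\phi_i\phi_i^\top$ has eigenvalues bounded away from zero and infinity. It suffices to argue along subsequences on which $m$ and $\bW$ converge. Let $\eta$ denote the true parameter.

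\paragraph{Step 1: the moment map is injective and has full rank.}
The forms in Lemma~\ref{lem:iso}, and in Lemma~\ref{lem:quant}(b) with $r=2K-2$, have degree $d\le2K-1$. They leave at least $q-d-(2K-1)\ge K-1-d$ variables unused. If $d<K-1$, multiply the form by $K-1-d$ unused variables. This preserves its zeros and changes its value at $x_k$ by a factor bounded below. We may therefore take the degree of these forms to lie in $\cD$.

By Lemma~\ref{lem:iso} and \eqref{eq:form}, $\mu(\eta')=\mu(\eta)$ now implies that $\bX'=\bX$ up to order. Admissibility then gives $m'=m$.

Next let $\bG=\partial\mu(\eta)$, and suppose $\bG\xi=0$ for a direction $\xi=(u_1,\dots,u_K,\dot m)$. Then $\mu(\eta+t\xi)-\mu(\eta)=O(t^2)$. For small $t>0$, apply Lemma~\ref{lem:quant}(b) with $x=x_k$, $z=x_k+tu_k$, and the $2K-2$ vectors $x_l$ and $x_l+tu_l$ for $l\ne k$. By \eqref{eq:form}, $\gamma_1(x_k,x_k+tu_k)=O(t^2)$. The left side is linear in $t$, so $u_k$ is proportional to $x_k$. Its entries sum to zero, so $u_k=0$. Admissibility gives $\dot m=0$. Thus $\bG$ has full column rank. Both conclusions also hold at the limit of $\eta$.

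\paragraph{Step 2: expansion.}
We have $\bar\phi-\mu(\eta)=O_P(N^{-1/2})$ and $\hat\bW-\bW=o_P(1)$. Compactness and Step 1 give $\hat\eta-\eta=o_P(1)$. The limit is an interior point, so $\hat\bG^\top\hat\bW(\bar\phi-\mu(\hat\eta))=0$ with probability tending to one. A Taylor expansion yields
\begin{equation}\label{eq:lin}
\hat\eta-\eta=\bH(\bar\phi-\mu(\eta))+o_P(N^{-1/2}),\qquad \bH=(\bG^\top\bW\bG)^{-1}\bG^\top\bW.
\end{equation}

For $j\notin I$, the average $\bar b_j=N^{-1}\sum_ib_{i,j}$ has mean $\bQ(\eta)\theta_j$ and fluctuations $O_P(\sqrt{\bar\theta_j/N})$. Since $\bQ(\eta)$ has rank $K$, with probability tending to one
\[
\hat\theta_j-\theta_j=\bQ(\hat\eta)^+\big\{\bar b_j-\EE\bar b_j-(\bQ(\hat\eta)-\bQ(\eta))\theta_j\big\}.
\]
Define $\psi_{i,j}$ as in Algorithm~\ref{alg}, with true values in place of estimates. Together with \eqref{eq:lin}, the last display gives, for $j\in I$ and $j\notin I$ alike,
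\begin{equation}\label{eq:lin2}
\hat\theta_j-\theta_j=\frac1N\sum_i(\psi_{i,j}-\EE\psi_{i,j})+o_P\Big(\sqrt{\bar\theta_j/N}\Big).
\end{equation}

\paragraph{Step 3: each $\psi_{i,j}$ has mean zero.}
Put $m^{(i)}_{k,d}=\II(s_i=k)\omega_i^d$. The map $\mu$ is linear in $m$, so $\EE\phi_i=\bG(0,m^{(i)})$. Since $\bH\bG$ is the identity, $\bH\,\EE\phi_i=(0,m^{(i)})$. This proves the claim for $j\in I$. For $j\notin I$ it follows from
\[
\partial\bQ(\eta)[(0,m^{(i)})]\,\theta_j=\omega_i^K\theta_{j,s_i}v_{K-1}(x_{s_i})=\EE b_{i,j}.
\]

\paragraph{Step 4: variance and normality.}
Let $\bS_j=N^{-1}\sum_i\EE\psi_{i,j}\psi_{i,j}^\top$. For $j\in I$, its eigenvalues are of order one, because $\bH$ has full row rank. For $j\notin I$, the bound $\|\psi_{i,j}\|\le C(R_{i,j}+\bar\theta_j)$ gives $\|\bS_j\|\le C'\bar\theta_j$.

For the lower bound when $j\notin I$, let $w$ be a unit vector and put $g=(\bQ(\eta)^+)^\top w$. The norm of $g$ is bounded below. Conditioning on $\bR_{i,I}$ gives
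\[
\mathrm{Var}(w^\top\psi_{i,j})\ge\mathrm{Var}(R_{i,j})\,\EE\big(g^\top v_{K-1}(\bR_{i,I})\big)^2\ge c'\omega_i^K\theta_{j,s_i}.
\]
The second inequality keeps only the core patterns with exactly $K-1$ ones. Averaging over $i$ gives $w^\top\bS_jw\ge c'c^K\bar\theta_j$.

The summands in \eqref{eq:lin2} are independent and uniformly bounded, and $N\bar\theta_j\to\infty$. Lindeberg's theorem gives the normal limit with $\bS_j$ in place of $\hat\bS_j$. In particular, $\|\hat\theta_j-\theta_j\|=o_P(\bar\theta_j)$. It follows that $\|\hat\psi_{i,j}-\psi_{i,j}\|\le o_P(1)(R_{i,j}+\bar\theta_j)$, uniformly in $i$. Chebyshev's inequality gives $N^{-1}\sum_i\psi_{i,j}\psi_{i,j}^\top-\bS_j=O_P(\sqrt{\bar\theta_j/N})$. Therefore $\hat\bS_j-\bS_j=o_P(\bar\theta_j)$, which proves (a).

\paragraph{Step 5: efficiency.}
Steps 1--3 also hold with random effects. We use the standard criterion that an asymptotically linear estimator is regular and efficient if its influence function is a gradient of the parameter and lies in the tangent space \citep[Section 25.3 and Lemma 25.23]{vdv}. Let $\psi$ be a coordinate of the $\bX$-component of $\bH\phi$. It has mean zero, and it is a gradient because $\bH\bG$ is the identity. It remains to exhibit $\psi$ as a score.

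By the definition of $\bH$, we have $\psi=\phi^\top\bW\bG\xi$ for some direction $\xi=(\dot\bX,\dot m)$. Hence $\EE[\psi\phi]=\bG\xi$. This says that the derivative of $\mu_S$ along $\xi$ equals $\EE[\psi\prod_{j\in S}R_j]$ for $S\subseteq I$ with $1\le|S|\le q-1$. Choose the additional numbers $\dot m_{k,q}$ so that this also holds for $S=I$, and put $\dot m_{k,0}=0$.

By the support condition, there are polynomials $h_k$ with $\EE[\II(s=k)h_k(\omega)\omega^d]=\dot m_{k,d}$ for $0\le d\le q$. Replace $\bX$ by $\bX+t\dot\bX$, and tilt the law of $(s,\omega)$ by $1+th_s(\omega)$. For small $|t|$ this is a smooth submodel. Its score has the same inner product as $\psi$ with every monomial in the core responses, including the constant. These monomials span all functions on $\{0,1\}^q$, so the score is $\psi$. \hfill$\square$

\section{Auxiliary Proofs of Lemmas}\label{sec:pf-lem}

\subsection{Proof of Lemma \ref{lem:iso}}

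Discard any $z_l$ equal to zero, since every form vanishes there. Call the remaining vectors \emph{live}, counting repetitions separately. Give each $x_k$ weight $+1$ and each $z_l$ weight $-1$. We delete vectors in \emph{rounds}. The rounds are grouped into \emph{blocks}, and each block uses up some items and produces one determinant.

\paragraph{Step 1: the rounds of a block.}
Let $\cG$ be the set of items not used by earlier blocks, and restrict all vectors to $\cG$. The block maintains a $|\cG|\times n$ matrix
\[
\bM(y)=\big[\,\bA\ \big|\ \mathrm{diag}(y)\bB\,\big].
\]
It has full column rank at every live $y$, and deficient column rank at every $y$ deleted in this block. At the start, $\bA$ is empty, $\bB=\one$ and $n=1$. This start requires the live vectors to be nonzero on $\cG$, which holds for the first block and is verified in Step 3 for the others.

For live $y$, let $V_y$ be the column space of $\bM(y)$, and put $U_y=\{u\in\RR^{\cG}:y\circ u\in V_y\}$. Then $\dim V_y=n$ and $\dim U_y\ge n$, with equality if $y$ has no zero entry. Appending a column $u$ to $\bA$ destroys the full rank of $\bM(y)$ exactly when $u\in V_y$. Appending $u$ to $\bB$ does so exactly when $u\in U_y$. A round is the first of the following moves that applies.
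\begin{enumerate}
\item[(i)] If the spaces $V_y$ are not all equal, group the live vectors by $V_y$, and take a group of least total weight. Append to $\bA$ a vector that lies in its space and in no other group's space. Exactly this group is deleted.
\item[(ii)] If $\dim U_y>n$ for some live $y$, then $y$ is one of the $z_l$. Append to $\bB$ a vector of $U_y$ that lies outside $U_{x_k}$ for every live $x_k$. This deletes $y$ and no $x_k$.
\item[(iii)] If the spaces $U_y$ all have dimension $n$ but are not all equal, proceed as in (i), with $U_y$ and $\bB$ in place of $V_y$ and $\bA$.
\end{enumerate}
The required vectors exist because a real vector space is not a finite union of proper subspaces.

\paragraph{Step 2: the total live weight is positive after every round.}
Suppose the total weight is positive before a round. Move (ii) increases it. In moves (i) and (iii) there are at least two groups. If the least group weight is nonpositive, the total does not decrease. If it is positive, all the remaining groups have positive weight. So the total stays positive.

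Initially the total weight is nonnegative. The very first round is of type (i), and its groups are the classes of proportional vectors, each containing at most one $x_k$. If the initial total is zero, the hypothesis of the lemma says that not all groups have weight zero. A group of negative weight is then deleted, and the total becomes positive. In particular, some $x_k$ is live at all times.

\paragraph{Step 3: closing a block.}
When no move applies, all live vectors share spaces $V$ and $U$. For a live $x=x_k$ we have $V=x\circ U$, $\dim U=n$ and $\one\in U$. Choose $P\subseteq\cG$ with $|P|=n$ such that restriction to $P$ is injective on $U$. It is then injective on $V$ as well. The determinant
\[
g(y)=\det\bM(y)_{P,:}
\]
is a form in the variables $P$, and its degree is the number of columns of $\bB$. It is nonzero at every live vector, and zero at every vector deleted in this block.

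The set $P$ has two further properties. First, if a live $y$ has $y_j=0$, then the $j$th coordinate vector lies in $U$, so $j\in P$. Live vectors therefore have no zeros on $\cG\setminus P$, and the next block can start there. Second, if $x_k$ and $x_l$ are live, then $x_l\circ U=V=x_k\circ U$. So $U$ is invariant under multiplication by $x_l/x_k$. As it contains $\one$, it contains every polynomial in $x_l/x_k$, and hence the indicator of every level set of this ratio. A nonzero element of $U$ cannot vanish on $P$. Thus
\begin{equation}\label{eq:level}
P\text{ meets every level set of }x_l/x_k\text{ in }\cG.
\end{equation}

\paragraph{Step 4: counting.}
Continue until all items are used, and let $P_1,\dots,P_p$ be the sets chosen by the blocks. Each set has one more item than its block has rounds. So the total number of rounds is $t=q-p$.

Suppose that two vectors $x_k$ and $x_l$ survive. Every round deletes a vector, so $t\le2K-2$. Pick $j\in P_p$. By \eqref{eq:level}, each earlier set contains an item at which $x_l/x_k$ takes the same value as at $j$. The ratio is thus constant on $p$ items, and
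\[
\delta(x_k,x_l)\le q-p=t\le2K-2.
\]
This contradicts the hypothesis. Hence exactly one $x_k$ survives. The total weight is positive, so no $z_l$ survives.

Let $f$ be the product of the determinants of those blocks that had at least one round. Their variables are disjoint, so $f$ is a form, and it has the required zeros. The first round of a block is always of type (i). Indeed, if that move does not apply at the start, all live vectors are proportional to a positive vector on $\cG$, and no move applies. So in each of these blocks, both $\bA$ and $\bB$ have at most as many columns as there were rounds. Since $t\le2K-1$, the bounds on the degree and the number of variables follow. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:quant}}

All constants here depend only on $q$ and $c$. Dividing the coordinates by those of $x$ changes the minors and $\|f\|_1$ by constant factors, and replaces $c$ by $c^2$. So we may assume $x=\one$. In (b) we may also assume that $z$ is not constant, since otherwise $f=0$ works. Put $\rho=c_2\zeta$, where $c_2\le1$ is chosen below.

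We use blocks and the notation $\bM(y),V_y,U_y$ of the preceding proof. The vector $\one$ is never deleted, and we write $V=V_{\one}$. The live vectors are those $y_t$ whose matrix has kept full column rank in every block so far. In (b), the first block begins with a special round that appends $z$ to $\bA$. After it, $\bM(z)$ is rank deficient, and the volume $\det(\bM(\one)^\top\bM(\one))^{1/2}$ is at least $\gamma_1(\one,z)$.

\paragraph{Step 1: ordinary rounds.}
Suppose that, for some live $y$, a unit vector in $V_y$ or in $U_y$ has distance at least $\rho$ from $V$. Append it to $\bA$ or to $\bB$, respectively. This deletes $y$. In either case the vector becomes a new column of $\bM(\one)$, so the volume is multiplied by at least $\rho$.

\paragraph{Step 2: closing a block.}
Suppose no such round is possible, and let $y$ be live. All unit vectors of $V_y$ and $U_y$ lie within $\rho$ of $V$. Since $U_y$ and $V$ have equal dimension, all unit vectors of $V$ also lie within $\rho$ of $U_y$. For $v\in V$, let $u$ be its orthogonal projection on $U_y$. Then $y\circ u\in V_y$, so
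\begin{equation}\label{eq:near}
\mathrm{dist}(y\circ v,V)\le\|y\circ(v-u)\|+\rho\|y\circ u\|\le C\rho\|v\|.
\end{equation}

Choose $P\subseteq\cG$ with $|P|=n$ to maximize $|\det\bM(\one)_{P,:}|$. By the Cauchy--Binet formula, this maximum is at least $2^{-q}$ times the volume. Let $(e^i)_{i\in P}$ be the basis of $V$ that restricts to the standard basis on $P$. By Cramer's rule and the choice of $P$, all entries of $e^i$ have absolute value at most one. Hence $\|v\|\le C\|v_P\|$ for $v\in V$.

The vector $(y-y_i\one)\circ e^i$ vanishes on $P$, and by \eqref{eq:near} it lies within $C\rho$ of some $v\in V$. Then $\|v_P\|\le C\rho$, so both $v$ and this vector have norm $O(\rho)$. Since $\one\in V$, we have $\sum_{i\in P}e^i=\one$. So for each $j\in\cG$, some $i\in P$ has $|e^i_j|\ge1/q$. It follows that
\begin{equation}\label{eq:level2}
\text{for each }j\in\cG\text{ there is }i\in P\text{ with }|y_j-y_i|\le C_3\rho.
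\end{equation}
The constant $C_3$ does not depend on $c_2$. Fix $c_2<1/(2C_3)$.

\paragraph{Step 3: counting.}
Continue until the sets $P_1,\dots,P_p$ use all items, so that there have been $q-p$ rounds. Suppose some $y$ survives, and pick $j\in P_p$. By \eqref{eq:level2}, each earlier set contains an item $i$ with $|y_i-y_j|\le C_3\rho$. This gives $p$ items on which all minors of $(\one,y)$ have size at most $2C_3\rho<\zeta$. There were at most $r-1$ ordinary rounds, since each deleted one of the other $y_t$. So $q-p\le r-1$ in (a), and $q-p\le r$ in (b). Either bound contradicts the hypothesis. Thus every $y_t$ is deleted.

Let $f$ be the product of $\det\bM(y)_{P,:}$ over the blocks that had at least one round. It has the required zeros. There were at most $r$ ordinary rounds, so $|f(\one)|\ge c'\rho^r$ in (a), and $|f(\one)|\ge c'\rho^r\gamma_1(\one,z)$ in (b). The columns of $\bA$ and $\bB$ are bounded, so $\|f\|_1\le C$, and we divide $f$ by $C$. At the start of a block, $U_y=V=\mathrm{span}(\one)$, so its first round appends to $\bA$. The bounds on the degree and the number of variables follow as in the preceding proof. \hfill$\square$

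\subsection{Proof of Lemma \ref{lem:rank}}

Fix $k$. For each $l\ne k$ in turn, choose two unused items $a,b$ on which $x_k$ and $x_l$ are not proportional. This is possible because fewer than $2K-1$ items have been used. Multiply the $K-1$ linear forms $(x_l)_by_a-(x_l)_ay_b$, and then multiply by $d-K+1$ of the $q-2K+2$ remaining variables. The result is a form of degree $d$ that is nonzero at $x_k$ and zero at every other $x_l$. So the columns of $\bV_d(\bX)$ are independent. The last assertion holds because $q\ge\delta(\bX)+1\ge2K$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:stab}}

There are finitely many values of $|I|$, so we may fix one. Let $\bX=\bT_{I,:}$ and $\bZ=\bT'_{I,:}$ have columns $x_k$ and $z_k$.

\paragraph{Step 1: a coarse bound.}
Let $h$ be the largest moment difference over $S\subseteq I$ with $1\le|S|\le2K-1$. Define
\[
D=\min_{\pi}\max_k\min_{\lambda\in[c,1/c]}\|z_{\pi(k)}-\lambda x_k\|_\infty,
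\]
where $\pi$ ranges over permutations. Both $h$ and $\gamma(\bX)D$ are continuous semialgebraic functions of $(\bX,m,\bZ,m')$ on the compact box given by the entrywise bounds in the lemma.

Suppose $h=0$ and $\gamma(\bX)>0$. By Lemma~\ref{lem:iso} and \eqref{eq:form}, after reordering, $z_k=\lambda_kx_k$ with $0<\lambda_k\le1/c$. Lemma~\ref{lem:rank} gives $m'_{k,K}\lambda_k^K=m_{k,K}\ge c^K$, so $\lambda_k\ge c$ and $D=0$. Thus $\gamma(\bX)D$ vanishes wherever $h$ does.

The \L ojasiewicz inequality \citep[Corollary 2.6.7]{bcr} says that if $g$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set, and $h=0$ implies $g=0$, then $|g|^{\ell}\le C|h|$ for some integer $\ell\ge1$ and constant $C$. Hence $(\zeta D)^\ell\le C\varepsilon$. Take $b=2\ell$ and the constant in the lemma large enough. Then $D\le c^2\zeta/4$. After reordering, this gives
\[
z_k\in[c^2/2,1]^I,\qquad \gamma_{2K-1}(x_k,z_l)\ge c\zeta-2D\ge c\zeta/2\quad(l\ne k).
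\]

\paragraph{Step 2: the sharp bound.}
Fix $k$ and put $r=2K-2$. Let $y_1,\dots,y_r$ be the vectors $x_l$ and $z_l$ with $l\ne k$. Apply Lemma~\ref{lem:quant}(b) with $x=x_k$ and $z=z_k$. The resulting form $f$ vanishes at all columns of $\bX$ and $\bZ$ other than $x_k$. If its degree is $d$, then \eqref{eq:form} gives $m_{k,d}|f(x_k)|\le\varepsilon$. Fixing an item $i\in I$, we obtain
\begin{equation}\label{eq:final}
|\theta'_{i,k}\theta_{j,k}-\theta'_{j,k}\theta_{i,k}|\le C\zeta^{-(2K-2)}\varepsilon
\end{equation}
for all $j\in I$.

Now let $j\notin I$. On the items $I\setminus\{i\}$ we still have $\gamma_r(x_k,y_t)\ge c\zeta/2$. Take the form $f$ given by Lemma~\ref{lem:quant}(a) on those items. The form $f(y)(\theta'_{i,k}y_j-\theta'_{j,k}y_i)$ has degree at most $2K-1$. It vanishes at every column of $\bT'$, and at every column of $\bT$ other than the $k$th. So \eqref{eq:form} gives \eqref{eq:final} for $j\notin I$ as well.

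Dividing \eqref{eq:final} by $\theta_{i,k}\ge c$ shows that $\bT'_{:,k}$ is within $C\zeta^{-(2K-2)}\varepsilon$ of a positive multiple of $\bT_{:,k}$ in every entry. The largest entry of $\bT'_{:,k}$ is at least $c^2/2$. Scaling both columns to have maximum one therefore changes this bound by at most a constant factor. \hfill$\square$

\end{document}
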